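\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\expt}{\mathbb{E}}
\newcommand{\until}[1]{\{1,\dots,#1\}}

\title{On the Regret of Distributed Multi-player Bandit Algorithms in
Abruptly Changing Environment:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-player stochastic multiarmed bandit (MAB) problem with
collisions, in which the mean rewards change $O(T^\nu)$ times up to time $T$.
Wei and Srivastava bounded the expected group regret of their algorithms
RR-SW-UCB\# and SW-DLP by $O(T^{(1+\nu)/2}\ln T)$, with a proof for the first
algorithm and a sketch for the second. We give one short and complete proof of
both bounds, for the same algorithms and parameters. It rests on two
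observations: the confidence interval of a wrongly selected arm contains two
different means, and selections of an arm with a wide interval are spread out in
time. No partition of time into epochs and no union bound over pairs of arms is
needed.
\end{abstract}

\section{Introduction}
Radios that share channels, or robots that share foraging sites, must often
learn which options are good without talking to each other. They must also stay
out of each other's way, and keep learning as the options change. The
distributed multi-player MAB problem models this situation. Each player
repeatedly picks an arm, and players who pick the same arm earn nothing.

For stationary rewards, the centralized problem is treated in~\cite{AVW}, and
policies without communication are given in~\cite{LZ,AMTS,GK}. Among these is
the Distributed Learning with Prioritization (DLP) policy of Gai and
Krishnamachari~\cite{GK}, which extends the upper confidence bound (UCB) policy
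of~\cite{ACF} so that player $k$ learns the $k$-th best arm. Later work is
surveyed in~\cite{BP}.

For a single player facing abrupt changes, Garivier and Moulines~\cite{GM}
compute the UCB index from a sliding window of fixed width. The SW-UCB\#
algorithm of Wei and Srivastava~\cite{WS1} lets the window grow, so that the
horizon need not be known. In~\cite{WS2}, they introduce two multi-player
versions, RR-SW-UCB\# and SW-DLP, and bound the group regret of each by
$O(T^{(1+\nu)/2}\ln T)$.

The proof in~\cite{WS2} for RR-SW-UCB\# has two main parts. The first builds
epochs with endpoints $\lfloor[\lambda(1-\alpha)g]^{1/(1-\alpha)}\rfloor$, shows
by convexity that each almost fits in a window, and tracks the last
under-sampled selection of each arm in each epoch. The second compares arms in
pairs, through a three-event decomposition and a sum over two arms and their two
sample counts. For SW-DLP, two further versions of this argument are sketched.
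We are not aware of a different proof of either bound.

In this paper, we replace both parts and treat the two algorithms together. Our
contributions are twofold. First, one inequality about order statistics shows
that, whenever all confidence intervals contain their means, a wrongly selected
arm has a wide interval. Second, we count such selections without epochs. We give
time $u$ the weight $u^{-\alpha}$ and note that every $O(\ln T)$ such selections
use up a constant amount of weight.

Several ingredients are borrowed. We discard the instants following a change as
in~\cite{GM,WS1,WS2}. Arguing on the event that all confidence intervals hold is
standard~\cite{Sl}. The idea that the interval of a sampled arm is wide because
it covers separated values comes from best-arm
identification~\cite{KTAS,KK}. The two comparisons behind our treatment of
SW-DLP occur, as separate cases, in the proof of~\cite[Theorem~1]{GK}. Our count
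is a growing-window counterpart of~\cite[Lemma~25]{GM}; see
also~\cite[Lemma~D.1]{CP}. None of these results is assumed below. The only
result we quote is Hoeffding's lemma.

Section~\ref{sec:background} states the problem. Sections~\ref{sec:RR}
and~\ref{sec:DLP} describe and analyze RR-SW-UCB\# and SW-DLP.
Section~\ref{sec:example} works through a small example, and
Section~\ref{sec:conclusions} concludes.

\section{Background \& Problem Description}\label{sec:background}
In this section, we recall the model of~\cite{WS2} and the confidence intervals
shared by the two algorithms.

\subsection{The non-stationary multi-player MAB problem}
There are $N$ arms and $M\le N$ players. At time $t$, player $k$ selects an arm
$s_k(t)$ and observes its reward $r_{s_k(t)}(t)$. The player collects this
reward only if nobody else selects the same arm. The reward $r_i(t)$ lies in
$[0,1]$ and has an unknown deterministic mean $\mu_i(t)$. Rewards at different
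times are independent. We use this only through the fact that $r_i(t)$ has
conditional mean $\mu_i(t)$, given the earlier rewards and all selections up to
and including time $t$.

Let $\mu(t)$ be the vector of means, and let $\mu_{(m)}(t)$ be its $m$-th
largest entry. The regret at time $t$ is $\sum_{m=1}^M\mu_{(m)}(t)$ minus the
sum of $\mu_i(t)$ over the arms $i$ selected by exactly one player. It is at
most $M$. The \emph{expected cumulative group regret} $R(T)$ is the expectation
of its sum over $t\in\until{T}$.

A \emph{breakpoint} is a time $u\ge2$ with $\mu(u)\ne\mu(u-1)$. As
in~\cite{WS2}, the environment is \emph{abruptly changing} in the following
sense. The number $\Upsilon_T$ of breakpoints up to time $T$ is $O(T^\nu)$ for a
known $\nu\in[0,1)$, and
\[
|\mu_i(t)-\mu_j(t)|\ge\Delta_{\min}>0\quad\text{for all $t$ and all $i\ne j$.}
\]

\subsection{Sliding-window confidence intervals}
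Fix any $\lambda>0$, and set $\alpha=(1-\nu)/2$ and
$\tau(t)=\min\{\lceil\lambda t^\alpha\rceil,t\}$. A decision at time $t\ge2$ is
based on the window
\[
W(t)=\{t-\tau(t-1),\dots,t-1\}.
\]
Let $n_i^k(t)$ be the number of times in $W(t)$ at which player $k$ selected arm
$i$, and let $\bar r_i^k(t)$ be the average of the rewards so observed.
(In~\cite{WS2}, these quantities carry the time index $t-1$.) The confidence
interval $I_i^k(t)=[L_i^k(t),U_i^k(t)]$ has endpoints
\[
\bar r_i^k(t)\mp\sqrt{\frac{(1+\alpha)\ln t}{n_i^k(t)}} .
\]
If $n_i^k(t)=0$, the endpoints are $\mp\infty$, as usual. Ties between
confidence bounds may be broken arbitrarily.

We call player $k$ \emph{accurate} at time $t$ if $\mu_i(t)\in I_i^k(t)$ for
every arm $i$. In that case, each of the $m$ best arms has upper bound at least
$\mu_{(m)}(t)$. Hence, every arm $i$ among the $m$ arms with the largest upper
bounds satisfies
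\begin{equation}\label{eq:order}
U_i^k(t)\ge\mu_{(m)}(t).
\end{equation}

Hoeffding's lemma~\cite{Ho} states that
$\expt\, e^{\theta(X-\expt X)}\le e^{\theta^2/8}$ for every random variable $X$
with values in $[0,1]$ and every real $\theta$.

\section{The Round Robin SW-UCB\# Algorithm in Abruptly-Changing
Environment}\label{sec:RR}
In this section, we recall RR-SW-UCB\# and derive its regret bound from a lemma
that also covers SW-DLP.

\subsection{The RR-SW-UCB\# algorithm}
For $t\le N$, player $k$ selects arm $\operatorname{mod}(t+k-2,N)+1$. At each
time $t=N+1,\,N+1+M,\dots$, the player forms the set $\Omega_k(t)$ of the $M$
arms with the largest $U_i^k(t)$, and lists it in increasing order of arm index.
At time $t+j$, where $0\le j<M$, the player selects entry number
$\operatorname{mod}(j+k-1,M)+1$ of this list.

\subsection{Analysis of RR-SW-UCB\#}
We say that a policy \emph{runs in rounds of length $b$} if, at each time
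$t=N+1,\,N+1+b,\dots$, each player $k$ chooses a set $S_k(t)$ of $b$ arms and
selects each of them once during $\{t,\dots,t+b-1\}$. We name a round by its
first instant $t$.

\begin{lemma}\label{lem:main}
Consider a policy that runs in rounds of length $b$ in the abruptly-changing
environment. Suppose there are target sets $S_k^*(t)$ of $b$ arms, determined by
$k$ and $\mu(t)$, such that the following hold in every round $t$.
\begin{itemize}
\item[(i)] If $S_k(t)=S_k^*(t)$ for all $k$, then at each instant of the round
the $M$ players occupy the $M$ best arms of time $t$.
\item[(ii)] If player $k$ is accurate at $t$ and
$i\in S_k(t)\setminus S_k^*(t)$, then $I_i^k(t)$ contains the means at time $t$
of two different arms.
\end{itemize}
Then, with $\ell=1+\lfloor4(1+\alpha)(\ln T)/\Delta_{\min}^2\rfloor$,
\begin{multline}\label{eq:bound}
R(T)\le MN+M\Upsilon_T(\lambda T^\alpha+2b)\\
+bM^2N\Big[\frac1\alpha
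+\ell\Big(1+\frac{T^{1-\alpha}}{\lambda(1-\alpha)}\Big)\Big].
\end{multline}
In particular, $R(T)\in O\big(T^{\frac{1+\nu}{2}}\ln T\big)$.
\end{lemma}

\begin{proof}
We ignore all instants after $T$. Call round $t$ \emph{steady} if the vector of
means is constant from the start of $W(t)$ to the end of the round. If a steady
round $t$ incurs regret, then by (i) there are a player $k$ and an arm
$i\in S_k(t)\setminus S_k^*(t)$. If this player is accurate, then by (ii)
$I_i^k(t)$ has length at least $\Delta_{\min}$, which forces $n_i^k(t)<\ell$.
Thus, every round $t$ that incurs regret is of one of three types:
\begin{enumerate}
\item it is not steady;
\item it is steady, and $\mu_i(t)\notin I_i^k(t)$ for some $(k,i)$;
\item $i\in S_k(t)$ and $n_i^k(t)<\ell$ for some $(k,i)$.
\end{enumerate}
We count each type in turn.

\smallskip\noindent\textbf{Step 1:}
If round $t$ is not steady, some breakpoint $u\le T$ satisfies
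$t-\tau(t-1)<u<t+b$. The round then lies in the interval
$(u-b,\,u+b+\lambda T^\alpha)$. Hence, rounds of type~1 cover at most
$\Upsilon_T(\lambda T^\alpha+2b)$ instants.

\smallskip\noindent\textbf{Step 2:}
Fix $(k,i)$ and a steady round $t$. Let $\beta=(1+\alpha)\ln t$, and let $Z$ be
the sum of $r_i(d)-\mu_i(t)$ over the times $d\in W(t)$ with $s_k(d)=i$.
Hoeffding's lemma, applied conditionally at each $d\in W(t)$, gives
\[
\expt\exp\big(\theta Z-\theta^2n_i^k(t)/8\big)\le1
\quad\text{for every real }\theta .
\]
If $\mu_i(t)\notin I_i^k(t)$, then $n_i^k(t)=n$ and $|Z|>\sqrt{n\beta}$ for some
$1\le n<t$. The exponent then exceeds $4\beta-2\beta=2\beta$ for one of the two
values $\theta=\pm4\sqrt{\beta/n}$. By Markov's inequality and a union bound
over $n$ and the sign, this has probability at most
$2te^{-2\beta}=2t^{-1-2\alpha}$. The expected number of rounds of type~2 due to
$(k,i)$ is therefore at most $\sum_{t\ge2}2t^{-1-2\alpha}\le1/\alpha$.

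\smallskip\noindent\textbf{Step 3:}
Let $t_1<\dots<t_m$ be the rounds of type~3 due to $(k,i)$. Take $d=t_j$ and
$t=t_{j+\ell}$, where $j+\ell\le m$. Player $k$ selects arm $i$ at least $\ell$
times in $\{d,\dots,t-1\}$, but fewer than $\ell$ times in $W(t)$. So
$\tau(t-1)<t-d\le t-1$, which gives $t-d>\lambda(t-1)^\alpha$, and hence
\[
\sum_{u=d}^{t-1}u^{-\alpha}\ge\frac{t-d}{(t-1)^\alpha}>\lambda .
\]
The choices $j=1,\,1+\ell,\,1+2\ell,\dots$ give at least $m/\ell-1$ disjoint
ranges of summation. Therefore,
\[
\lambda\Big(\frac m\ell-1\Big)\le\sum_{u=1}^Tu^{-\alpha}
\le\frac{T^{1-\alpha}}{1-\alpha}.
\]

To obtain~\eqref{eq:bound}, charge $M$ for each of the first $N$ instants and
each instant counted in Step~1. Charge $bM$ for each round counted in Steps~2
and~3, and sum over the $MN$ pairs $(k,i)$. The last claim of the lemma follows
from $\nu+\alpha=1-\alpha=\frac{1+\nu}{2}$.
\end{proof}

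\begin{theorem}[{\cite[Theorem~2]{WS2}}]\label{thm:RR}
In the abruptly-changing environment with $\Upsilon_T\in O(T^\nu)$,
$\nu\in[0,1)$, and for all $M\le N$ and $\lambda>0$, RR-SW-UCB\#
satisfies~\eqref{eq:bound} with $b=M$. In particular,
\[
R^{\textup{RR-SW-UCB\#}}(T)\in O\big(T^{\frac{1+\nu}{2}}\ln T\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} with $S_k(t)=\Omega_k(t)$, and with the $M$ best arms
as every player's target. Players who hold the same list select different
entries of it at each instant, which gives (i). If player $k$ is accurate and
$i\in\Omega_k(t)$ is not among the $M$ best arms, then~\eqref{eq:order} yields
\[
L_i^k(t)\le\mu_i(t)<\mu_{(M)}(t)\le U_i^k(t),
\]
which gives (ii).
\end{proof}

\section{The SW-DLP Algorithm in Abruptly-Changing Environment}\label{sec:DLP}
In this section, we recall SW-DLP and apply the same lemma to it.

\subsection{The SW-DLP algorithm}
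The first $N$ selections are as in RR-SW-UCB\#. At every time $t>N$, player $k$
forms the set $A_k(t)$ of the $k$ arms with the largest $U_i^k(t)$, and selects
an arm of $A_k(t)$ with the smallest $L_i^k(t)$.

\subsection{Analysis of SW-DLP}

\begin{theorem}[{\cite[Theorem~3]{WS2}}]\label{thm:DLP}
Under the hypotheses of Theorem~\ref{thm:RR}, SW-DLP satisfies~\eqref{eq:bound}
with $b=1$. In particular,
\[
R^{\textup{SW-DLP}}(T)\in O\big(T^{\frac{1+\nu}{2}}\ln T\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} with $S_k(t)=\{s_k(t)\}$, and with the $k$-th best
arm as the target of player $k$. Condition (i) is immediate. Let player $k$ be
accurate, and let $i=s_k(t)$. Since $A_k(t)$ has $k$ elements, it contains an
arm $j$ with $\mu_j(t)\le\mu_{(k)}(t)$. The selection rule and~\eqref{eq:order}
yield
\[
L_i^k(t)\le L_j^k(t)\le\mu_j(t)\le\mu_{(k)}(t)\le U_i^k(t).
\]
Thus, $I_i^k(t)$ contains $\mu_{(k)}(t)$ as well as $\mu_i(t)$, which gives
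(ii).
\end{proof}

\begin{remark}[Constants and gaps]
Step~3 can be applied separately on each of the $\Upsilon_T+1$ stretches of
constant means, and only to the $N-b$ arms outside the player's target on that
stretch. The weights $u^{-\alpha}$ add up to the same total. For each player,
this leaves at most
\[
(N-b)\,\ell\Big(1+\Upsilon_T+\frac{T^{1-\alpha}}{\lambda(1-\alpha)}\Big)
\]
rounds of type~3 to be charged. For $b=M$, the number of instants in that many
rounds has the same leading term as the bound in~\cite[Lemma~1]{WS2}, since
$\Upsilon_T=o(T^{1-\alpha})$. Note also that Theorem~\ref{thm:RR} uses only the
gap between the $M$-th and $(M+1)$-th best arms, and Theorem~\ref{thm:DLP} uses
only the gaps among the best $\min\{M+1,N\}$ arms.
\end{remark}

\section{Numerical Illustration}\label{sec:example}
In this section, we illustrate condition (ii) on a single decision. Let $N=3$
and $M=2$, let the means be $0.9$, $0.5$ and $0.1$, and let the intervals of
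player~2 be
\[
I_1=[0,\,1.2],\quad I_2=[0.45,\,0.55],\quad I_3=[0.05,\,0.6].
\]
The player is accurate, and arms $1$ and $3$ have the two largest upper bounds.
RR-SW-UCB\# selects both. Its wrong arm is arm~$3$, and $I_3$ contains the means
$0.1$ and $0.5$. SW-DLP selects only arm~$1$, whereas its target is arm~$2$, and
$I_1$ contains the means $0.5$ and $0.9$.

Under SW-DLP, arm~$3$ wrongly belongs to $A_2(t)$ but is not sampled. The sketch
in~\cite{WS2} counts the times at which $A_k(t)$ is wrong by analogy with
RR-SW-UCB\#, where every member of the set is sampled. The example shows that
this analogy needs an additional argument. The proof of Theorem~\ref{thm:DLP}
avoids the issue, because it counts only the arm that is selected.

\section{Conclusion and Future Directions}\label{sec:conclusions}
We derived both regret bounds of~\cite{WS2}, with explicit constants, from one
lemma. For each algorithm, the confidence bounds enter through a single chain of
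inequalities, which places two means in the interval of any wrongly selected
arm.

Lemma~\ref{lem:main} applies to any other way of assigning players to arms that
satisfies its two conditions. Step~3 makes no assumption on the rewards, so it
may also be useful for multi-player problems with slowly varying means.

\end{document}
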